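# Near-Optimal Time Reversal by Ancilla-Free Unitary-Input Re-Uploading

Claude

*Autonomous unpublished manuscript*

## Abstract

A unitary-input re-uploading circuit alternates an unknown $U\in\mathrm U(N)$ with trainable gates on the same $N$-dimensional space. It has no ancilla, no intermediate measurement, and no access to $U^{-1}$. At positive depth it is surjective as a function of $U$, so it cannot undo every input. We study the cost of undoing most inputs. With unlimited ancillas, inversion takes order $N^2$ queries, while the known ancilla-free phase sweep leads to order $N^3$. We prove that, for every fixed error, the ancilla-free cost is $N^{2+o(1)}$. The error is the Haar-averaged entanglement infidelity of a single circuit or, when the gates are drawn at random, the diamond distance of the averaged channel on every input. The known gates are unrestricted and only queries are counted. The proof has three parts. First, in fixed dimension, random positive words turn unknown irreducible tuples of unitaries into approximate scalars. Second, sweeping the phase of $r$ levels for a Haar-random input produces a spectrum made locally of $r$ arithmetic progressions, with a globally rigid sum of offsets. Third, weak Gaussian pulses then act as $r\times r$ blocks with controlled determinants, which reduces the problem to fixed dimension. Thus ancillas do not change the query exponent of time reversal at fixed error.

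## Problem and model

Re-uploading models for quantum processes take a unitary transformation as their datum. Many natural functionals of such a datum, including echoes and out-of-time-order correlators, are written using both $U$ and $U^{-1}$. A basic expressivity question is whether the smallest architecture can supply the inverse for itself, and at what depth. We use the raw architecture of Yaghubi Rad and Dunjko [1] and write $\tau=\frac1N\operatorname{tr}$.

**Definition 1.** A raw circuit of depth $L$ and its return fidelity are
$$V_{L,W}(U)=W_LU\cdots W_1UW_0,\qquad F(W)=\int_{\mathrm U(N)}|\tau(V_{L,W}(U))|^2\,dU, \tag{1}$$
where $W\in\mathrm U(N)^{L+1}$ and $dU$ is Haar measure. Let $L_\varepsilon(N)$ be the least $L\ge1$ for which some $W$ has $F(W)\ge1-\varepsilon$.

A circuit that is nearly scalar becomes an inverter when one query is removed. By the degree argument of [1], every positive-depth $V_{L,W}$ is surjective, so the integrand in (1) vanishes somewhere. Averaging over inputs or gates is therefore unavoidable.

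With ancillas, exact inversion takes $\Theta(N^2)$ queries [2], and precisely $N^2+1$ for $N\ge3$ [3]. Any protocol with $L-1$ queries and arbitrary ancillas inverts with Haar-averaged entanglement fidelity at most $L/N^2$ [4, Theorem 3.7].

Without ancillas, universal refocusing [5] has a query bound doubly exponential in a power of $N$. The closest earlier work is [6]. It sweeps the phase of one basis state so that the spectrum of the product becomes equally spaced, and then takes the $N$th power. The underlying cyclic transport of eigenvectors appears in [7]. This gives logarithmic dependence on the accuracy in each fixed dimension, at fixed confidence. As a function of dimension it leads to cubic depth, as explained after Eq. (5). We start from a higher-rank version of that sweep and reach the optimal exponent.

**Theorem 2 (Ancilla-free time reversal).** *For all $\varepsilon\in(0,1)$ and $\gamma>0$ there is $C(\varepsilon,\gamma)$ such that, for every $N\ge2$,*
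$$(1-\varepsilon)N^2\le L_\varepsilon(N)\le C(\varepsilon,\gamma)\,N^{2+\gamma}.$$

The lower bound is that of [4]. The upper bound is our main result, and it has the following consequences for arbitrary inputs.

**Corollary 3.** *Let $\varepsilon\in(0,1)$, $\gamma>0$ and $N\ge2$.*

1. *There is a random raw circuit of depth at most $C(\varepsilon,\gamma)N^{2+\gamma}$, drawn independently of $U$, whose averaged channel is within $2\varepsilon$ of $\rho\mapsto U^\dagger\rho U$ in diamond norm for every $U$.*
2. *Let $f$ be the Born return probability of an ancilla-free circuit with $L'$ forward and $k$ inverse queries. For every distribution of inputs, some raw circuit of depth at most $L'+C(k,\varepsilon,\gamma)N^{2+\gamma}$ approximates $f$ with mean absolute error at most $\varepsilon$.*

*Proof.* Conjugating by $W_L$, write the circuit of Theorem 2 as $V(U)=UV'(U)$. Draw independent Haar unitaries $R,R'$, put $U'=RUR'$, and run $Q=R'V'(U')R$. Then $UQ=R^{-1}V(U')R$, where $U'$ is Haar and independent of $R$. The average of this unitary channel is depolarizing with entanglement fidelity $F(W)$, which proves part 1.

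For part 2, replace each inverse by an independent copy of $Q$ with infidelity at most $\varepsilon^2/k$. For each $U$, the final pure state has expected infidelity at most $\varepsilon^2$, hence expected trace distance at most $\varepsilon$, from the ideal state. Average over inputs and fix the gates. $\square$

In the remaining sections $r\ge2$ is fixed. Constants $C$ depend only on $r$, and $o(1)$ refers to $N\to\infty$ with all other parameters fixed. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$.

## Positive words in fixed dimension

We will reduce to a small system in which even the control gates are unknown. A positive word is a product of letters without inverses. A tuple of matrices is irreducible if only scalars commute with all its entries. Put $d(y)=\min_{|\lambda|=1}\|y-\lambda I\|$.

**Theorem 4 (Refocusing with unknown gates).** *Let $\mathcal C\subset\mathrm U(r)^n$ be a compact set of irreducible tuples and let $\varepsilon>0$. There is a random positive word $w$ of bounded length, beginning with the first letter, such that $\Pr[d(w(g))>\varepsilon]\le\varepsilon$ for every $g\in\mathcal C$.*

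The proof combines the alternation of random jumps and local contraction from [5] with the idea of self-correcting approximate inverses from [8].

*Proof.* Work in $\mathrm{PU}(r)$. We maintain positive words $h_1,\dots,h_n$, initially empty, and put $y_j=g_jh_j$ and $d(y)=\max_jd(y_j)$.

Fix $g^0\in\mathcal C$. Its positive words are dense in a compact group. By irreducibility, the Haar average of the adjoint action of this group on $\mathfrak{su}(r)$ is zero. Hence, for large $D$, zero is in the relative interior of the convex hull of the operators $\operatorname{Ad}a(g^0)$, where $a$ ranges over positive words of length at most $D$, including the empty word. Thus $\sum_ac_a\operatorname{Ad}a(g^0)=0$ with all $c_a>0$. Simultaneous Diophantine approximation of a large multiple of $(c_a)$ gives integers $n_a\ge1$ for which $\sum_an_a\operatorname{Ad}a(g^0)$ is as small as desired.

Let $u_a$ be empty for $|a|=D+1$, and define recursively
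$$u_a=\prod_{j=1}^n(g_ju_{ag_j}h_j)(g_jh_j)^{n_a-1}=\prod_{j=1}^n(g_ju_{ag_j}g_j^{-1})\,y_j^{n_a}.$$
The positive word $u_\emptyset$ is a product of the conjugates $ay_ja^{-1}$, each occurring $n_a$ times. By reordering its outermost product we can make it begin with any prescribed $g_j$. Take these $n$ words as the new $y_j$, and delete their first letters to obtain the new $h_j$.

This update is smooth in $(g,y)$ and fixes $y=1$ for every $g$. Its derivative there with respect to each $y_j$ is $\sum_an_a\operatorname{Ad}a(g)$. So there are a neighborhood $O$ of $g^0$ and $\rho>0$ such that it at least halves $d(y)$ whenever $g\in O$ and $d(y)\le\rho$.

By pigeonholing in $\mathrm{PU}(r)^n$, there is $k_0$ such that every $y$ has $d(y^k)\le\rho$ for some $1\le k\le k_0$. A round for $O$ chooses $k$ uniformly in this range, replaces each $y_j$ by $y_j^k$, and applies the update $p$ times. If $g\in O$, then whatever the past, the round ends with $d(y)\le2^{-p}\rho$ with probability at least $1/k_0$.

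Cover $\mathcal C$ by finitely many such neighborhoods. Schedule enough rounds for each that, for every $g\in\mathcal C$, some round succeeds with probability at least $1-\varepsilon$. Every round fixes $y=1$ and is Lipschitz in $y$, uniformly in $g$. Choose the numbers $p$ backwards from the last round, so that a success in any round leaves $d(y)\le\varepsilon$ at the end. Take $w=y_1$. $\square$

## Spectral geometry of a phase sweep

Let $P$ project onto the first $r$ coordinates. Put
$$T=\lceil N^{1+2/r}\rceil,\qquad \omega=e^{2\pi i/T},\qquad D_t=I+(\omega^t-1)P,$$
$$M_t=D_tU\cdots D_1U,\qquad M=M_T=e^{2\pi iK/N},$$
where $K$ has spectrum in $(-N,0]$. Its eigenvalues, counted with multiplicity and read modulo $N$ when convenient, are the *levels*. The *windows* are the intervals $(x-r,x]$ for $x=0,-r,-2r,\dots$.

**Theorem 5 (Ladder structure).** *There are sets $\Omega_N\subset\mathrm U(N)$ of Haar measure $1-o(1)$ and phases $\zeta(U)$ such that the following hold uniformly for $U\in\Omega_N$.*

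1. *Every interval of length one contains at most $r+1$ levels.*
2. *Fix $\ell$ and group the windows into consecutive runs of $\ell$. In all but $o(N)$ runs, the spectral subspace of the $j$th window, $0\le j<\ell$, has an orthonormal basis $\psi_{1j},\dots,\psi_{rj}$ with*
$$K\psi_{aj}=(e_a-rj)\psi_{aj}+o(1),\qquad U\psi_{aj}=\psi_{a,j+1}+o(1)\quad(j<\ell-1).$$
*Here $e_1,\dots,e_r$ are the levels in the first window of the run, and $e^{2\pi i\sum_ae_a}=\zeta(U)+o(1)$.*

The individual offsets $e_a$ may vary from run to run. It is essential that $\zeta$ does not.

We first express the eigenvalue problem through $r\times r$ matrices. Write $U$ in blocks relative to $P$. Let $\alpha_1,\dots,\alpha_N$ be the eigenvalues of $U_{22}$ together with $r$ zeros. Almost surely all $|\alpha_j|<1$. For $z=e^{i\theta}$ define
$$\Phi(z)=\begin{pmatrix}I\\(z-U_{22})^{-1}U_{21}\end{pmatrix},\qquad \Theta(z)=z^{-1}\big(U_{11}+U_{12}(z-U_{22})^{-1}U_{21}\big).$$
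The matrix $z^{-1}U\Phi(z)$ is $\Phi(z)$ with its upper block replaced by $\Theta(z)$. Unitarity of $U$ gives, for $|z|=|\tilde z|=1$,
$$\Theta(z)^\dagger\Theta(\tilde z)-I=(z/\tilde z-1)\,\Phi(z)^\dagger\Phi(\tilde z). \tag{2}$$
Hence $\Theta$ is unitary, and its delay $q=i\Theta^{-1}\Theta'$ equals $\Phi^\dagger\Phi>0$. Derivatives are taken in $\theta$.

A Schur complement shows that $\det\Theta$ is a constant phase times $\prod_j\frac{1-\bar\alpha_jz}{z-\alpha_j}$. By Blaschke–Potapov factorization of rational inner functions [9], $\Theta$ is a constant unitary times a product of factors $I-\pi_j+\frac{1-\bar\alpha_jz}{z-\alpha_j}\pi_j$, with rank-one projections $\pi_j$. Put $p_\alpha(z)=(1-|\alpha|^2)/|z-\alpha|^2$. Differentiating the product gives
$$\operatorname{tr}q=\sum_jp_{\alpha_j},\qquad \|q'\|\le\sum_j\frac{2p_{\alpha_j}}{1-|\alpha_j|}+2(\operatorname{tr}q)^2. \tag{3}$$

Define
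$$S_k(z)=\Theta(z\omega^{k-1})\cdots\Theta(z),\qquad R_k=iS_k^{-1}S_k'=\sum_{j<k}S_j^{-1}q(z\omega^j)S_j.$$
If $M\psi=z^T\psi$, then $z^{-t}M_t\psi$ has period $T$. Comparing its Fourier coefficients in $M_{t+1}\psi=D_{t+1}UM_t\psi$ gives
$$M_t\psi=\sum_{k=0}^{T-1}(z\omega^k)^t\,\Phi(z\omega^k)S_k(z)v,\qquad S_T(z)v=v,\qquad \|\psi\|^2=v^\dagger R_T(z)v. \tag{4}$$
Conversely, every fixed vector $v$ of $S_T(z)$ gives such an eigenvector.

For Haar $U$, the eigenvalues of $U_{22}$ have joint density proportional to $\prod_{j<k}|\alpha_j-\alpha_k|^2\prod_j(1-|\alpha_j|^2)^{r-1}$ [10]. They form a determinantal process, so $\operatorname{Var}\sum_jf(\alpha_j)\le\mathbb E\sum_jf(\alpha_j)^2$ for $f\ge0$. Their squared moduli are distributed, as a set, like independent $\mathrm{Beta}(k,r)$ variables, $1\le k\le N-r$ [11]. Consequently
$$\mathbb E\sum_j\frac1{1-|\alpha_j|^2}\le N^2,\qquad \mathbb E\sum_j|\alpha_j|^T\le N\Big(\frac{2N}T\Big)^r=o(1). \tag{5}$$
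For $r=1$ and $T\ge N$, the second expectation is of order $N^2/T$. This is why $N$ periods of a rank-one sweep lead to cubic depth.

Invariance under global phases makes the law of $\Theta(e^{i\theta})$ stationary in $\theta$. The circular means of $p_\alpha$ and $p_\alpha^2$ are $1$ and $(1+|\alpha|^2)/(1-|\alpha|^2)$. Thus (3) and (5) yield
$$\mathbb E\|q\|^2+\mathbb E\|q'\|\le CN^2. \tag{6}$$

**Lemma 1 (Equal delays).** *Uniformly in $z$, $\ \mathbb E\max_{k\le T}\|R_k(z)-(kN/r)I\|=o(NT)$.*

*Proof.* Since $R_k$ increases with $k$, it suffices to prove the estimate uniformly for each $k$ and then use a fine grid of values of $k/T$.

The trace of $R_k$ has mean $kN$. We have $\sum_{j<T}p_\alpha(z\omega^j)=Tp_{\alpha^T}(z^T)$, and $(1-s^T)^{-1}\le1+(T(1-s))^{-1}$ for $0\le s<1$. The variance of the trace is therefore at most $2T^2(N+N^2/T)=o(N^2T^2)$.

For the traceless part we use a telescoping sum. Every $g\in\mathrm{SU}(r)$ with simple spectrum is $e^{-i\Lambda(g)}$ for a unique traceless Hermitian $\Lambda(g)$ whose spectrum has diameter less than $2\pi$. This logarithm is smooth. For traceless Hermitian $\xi$, let $\partial_\xi$ denote differentiation along $ge^{-is\xi}$. By first-order perturbation theory, $\xi-\partial_\xi\Lambda$ has zero diagonal in an eigenbasis of $g$. It therefore equals $g^{-1}Zg-Z$, with $Z(g,\xi)$ smooth in $g$ and linear in $\xi$.

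Multiply $\Lambda$ and $Z$ by a smooth cutoff that vanishes when the least eigenvalue gap is below $\beta$, equals one when it exceeds $2\beta$, and has gradient $O(1/\beta)$. On all of $\mathrm{SU}(r)$ we then have
$$\xi=\partial_\xi\Lambda+g^{-1}Zg-Z+\mathrm{err}.$$
The error has norm at most $C\|\xi\|/\beta$. By Weyl's integration formula it is supported on a set of Haar measure $O(\beta^3)$.

Now write $g(\theta)=e^{i\varphi(\theta)}\Theta(e^{i\theta})\in\mathrm{SU}(r)$, with $\varphi$ continuous and determined by $\det\Theta$. Then $ig^{-1}g'=q^\circ$, the traceless part of $q$. Replacing $U$ by $(h\oplus I)U$, with $h\in\mathrm{SU}(r)$, replaces $g$ by $hg$ and leaves $q$ unchanged. So $g(\theta)$ is Haar and independent of $q$. With $\xi=q^\circ$, the expected error is $O(\beta^2N)$.

Let a subscript $j$ on $g,q,\Theta$ denote evaluation at $\theta+2\pi j/T$, and put
$$F_j=\frac T{2\pi}\Lambda(g_{j-1})+Z(g_j,q_j^\circ).$$
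Since $\Lambda(g_j)$ commutes with $\Theta_j$, Taylor's formula and (6) give
$$\mathbb E\big\|q_j^\circ-(\Theta_j^{-1}F_{j+1}\Theta_j-F_j)\big\|\le C\beta^2N+C_\beta N^2/T.$$
Conjugate by $S_j$ and sum over $j<k$. The $F_j$ telescope, so the traceless part of $R_k$ has expected norm at most $C\beta^2NT+C_\beta(N^2+T)$. Let $N\to\infty$ and then $\beta\to0$. $\square$

*Proof of Theorem 5.* By (5) we may assume $\sum_j|\alpha_j|^T=o(1)$. Parametrize $z=e^{2\pi ix/(NT)}$. By (4), the multiplicity of the level $x$ is $\dim\ker(S_T(x)-I)$. Multiplying over roots of unity gives, for a phase $c=c(U)$ and uniformly in $x$,
$$\det S_T=c\prod_j\frac{1-\bar\alpha_j^Tz^T}{z^T-\alpha_j^T}=ce^{-2\pi ix}+o(1),\qquad \operatorname{tr}R_T=T(N+o(1)). \tag{7}$$
The $r$ eigenphases of $S_T(x)$ thus decrease strictly, with total speed $2\pi+o(1)$. This proves part 1. Applying (3) to the product $S_T$ also shows that $R_T(x)/(NT)$ is $C$-Lipschitz in $x$.

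Fix two consecutive windows $(x-r,x]$ and $(x-2r,x-r]$. All estimates below are uniform in $x$. By Lemma 1, with probability $1-o(1)$ the integral of $\max_k\|R_k-(kN/r)I\|$ over $[x-3r,x+r]$ is $o(NT)$. The Lipschitz bound and the equation $S_k'=-iS_kR_k$ then give, throughout this interval,
$$R_T=\frac{NT}r(I+o(1)),\qquad S_k(s+y)=e^{-2\pi iyk/(rT)}S_k(s)+o(1). \tag{8}$$
For $k=T$ the last error is $o(1)|y|$.

The levels are stationary with intensity one. We may therefore also assume that none lies within $\sigma$ of an endpoint of either window, where $\sigma\to0$ so slowly that the preceding errors are $o(\sigma^2)$. Each eigenphase has speed $2\pi/r+o(1)$, so it contributes exactly one level to each window. If $x_a$ are the levels in the first window, the eigenvalues of $S_T(x)$ are $e^{2\pi i(x_a-x)/r}+o(1)$. Equation (7) gives
$$e^{2\pi i\sum_ax_a}=c^r+o(1).$$
Set $\zeta=c^r$.

Choose orthonormal eigenvectors $\psi_a$ for the levels in the two windows. Let $v_a$ be the corresponding vectors in (4), rescaled to unit length. For $y=x_b-x_a$, Eq. (8) and $S_T(x_a)v_a=v_a$ give
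$$(e^{2\pi iy/r}-1)\langle v_b,v_a\rangle=o(1)|y|.$$
Within either window, the $v_a$ are therefore orthonormal up to $o(1)$. For coinciding levels this follows instead from the norm formula in (4). If $a$ belongs to the first window and $b$ to the second, the matrix $(\langle v_b,v_a\rangle)$ is unitary up to $o(1)$, and
$$(y+r)\langle v_b,v_a\rangle=o(1). \tag{9}$$

For such $a,b$, let $z_a,z_b$ correspond to $x_a,x_b$, and put $s_k=\langle S_k(x_b)v_b,S_k(x_a)v_a\rangle$. By (2) and summation by parts,
$$\sum_k\omega^k\big\langle\Phi(z_b\omega^k)S_k(x_b)v_b,\ \Phi(z_a\omega^k)S_k(x_a)v_a\big\rangle=\frac{\omega^{-1}-1}{z_b/z_a-1}\sum_k\omega^ks_k.$$
For $0\le t<T$ we have $\bar z_b^{\,t}z_a^{t+1}=1+o(1)$ and $D_tUM_t=M_{t+1}+O(1/T)$. Hence (4), (8) and (9) imply
$$\frac1T\sum_{t<T}\langle M_t\psi_b,D_tU\,M_t\psi_a\rangle=-\frac ry\Big(\int_0^1e^{2\pi i(1+y/r)s}ds\Big)\langle v_b,v_a\rangle+o(1)=\langle v_b,v_a\rangle+o(1).$$
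The left side is an average of $r\times r$ contractions, and it is close to a unitary. Expanding squared Frobenius distances shows that a fraction $1-o(1)$ of these contractions are within $o(1)$ of that unitary.

The sweep built from the input $D_tU$ is $M_tMM_t^{-1}$, with eigenvectors $M_t\psi_a$. So for most $t$ this input maps the first window subspace of its sweep onto the second, up to $o(1)$. By (9) it lowers levels by $r+o(1)$. Each $D_tU$ is Haar, so the same property holds for $U$ itself with probability $1-o(1)$.

By Markov's inequality, on a set $\Omega_N$ of measure $1-o(1)$ all but $o(N)$ windows have these properties. In each run of such windows, transport an eigenbasis of the first window by the polar factors of the successive compressions of $U$. This gives part 2. $\square$

## Block reduction of weak pulses

Fix $U\in\Omega_N$, an integer $m$, and $0<\eta\le1$. Let $H$ be an $N\times N$ GUE matrix with entries of variance one, so that $\mathbb E[HAH]=\operatorname{tr}(A)I$. In this section expectations are over $H$, and $\|A\|_p=(\mathbb E\,\tau|A|^p)^{1/p}$.

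Start from the raw circuit $X=M^N$ of depth $NT$. In each of its first $\lfloor N/(2r)\rfloor$ periods, insert the pulse $\exp(i\eta H/(N\sqrt m))$ before each of the first $m$ queries. The result is a raw circuit $XG(H)$ of the same depth, where
$$G(H)=\prod_\mu e^{ih_\mu},\qquad h_\mu=\frac\eta{N\sqrt m}Y_\mu^{-1}HY_\mu,\qquad Y_\mu=M_sM^t.$$
Here $\mu=(t,s)$ with $0\le t<\lfloor N/(2r)\rfloor$ and $0\le s<m$, and later factors stand to the left.

**Theorem 6 (Block reduction).** *For every $\eta\in(0,1]$ and $\delta>0$ there is $m$ such that the following holds for all large $N$ and all $U\in\Omega_N$. There are orthogonal $r$-dimensional subspaces, called blocks, independent of $H$ and of total dimension at least $(1-\delta)N$. There are also unitaries $\tilde X$ and $\tilde G(H)$ preserving each block, such that:*

1. *$\|X-\tilde X\|_1\le\delta$ and $\|G(H)-\tilde G(H)\|_1\le\delta$;*
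2. *on every block, $|\det\tilde X-\zeta|\le\delta$ and $\det\tilde G(H)\det\tilde G(-H)=1$;*
3. *each block carries an $r\times r$ GUE matrix $Z(H)$, with entries of variance $1/(2r^2)$, such that the average over blocks of $\mathbb E\|\tilde G(H)-I-i\eta Z(H)\|$ is at most $C\eta^2+\delta$.*

We first show that the $h_\mu$ behave like uncorrelated increments, although they all contain the same $H$. For an interval $J$ of consecutive pulses, put $|J|=\#J/(Nm)$.

**Lemma 2 (Quadratic forms).** *There is $\sigma=o(1)$ such that, for every interval $J$ and all scalars $|c_{\mu\nu}|\le1$, the operator*
$$Q=\sum_{\mu,\nu\in J}c_{\mu\nu}h_\mu h_\nu-\frac{\eta^2}{Nm}\sum_{\mu\in J}c_{\mu\mu}I$$
*satisfies $\|\mathbb EQ\|_2\le\eta^2\sigma|J|$ and $\|Q\|_2\le3\eta^2\big(\|c\|_F/(Nm)+\sigma|J|\big)$.*

*Proof.* Theorem 5(1) and the large sieve inequality [12] give the dual bounds
$$\Big\|\sum_{|t|\le N}b_tM^t\Big\|_2^2\le C\sum_t|b_t|^2,\qquad \sum_{|t|\le N}|\tau(AM^t)|^2\le C\|A\|_2^2. \tag{10}$$
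We claim that $\sum_{\nu\ne\mu}|\tau(Y_\mu Y_\nu^{-1})|^2=o(1)$, uniformly in $\mu$.

For the terms with $s\ne s'$, use the second bound with $A=M_{s'}^{-1}M_s=U^{s-s'}+o(1)$. We may replace $A$ by the sum of its compressions to individual windows. By Theorem 5(2), with $\ell$ arbitrarily large, this sum has $2$-norm $o(1)$.

For $s=s'$, put $\chi(u)=(1-r|u|)_+$. Poisson summation gives
$$\sum_t\chi(t/N)|\tau(M^t)|^2=\frac1N\sum_x\sum_{x'}\hat\chi(x-x'),$$
where $x$ ranges over levels and $x'$ over their lifts to $\mathbb R$. A progression of step $r$ contributes exactly $1/r$ to the inner sum. By Theorem 5(2), the levels near almost every $x$ approximate $r$ such progressions. Theorem 5(1) and $|\hat\chi(y)|\le C/(1+y^2)$ control the tails and the exceptional $x$. The total is therefore $1+o(1)$. The term $t=0$ contributes $1$, and $\chi(t/N)\ge1/2$ for $|t|\le N/(2r)$. This proves the claim.

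Now $\mathbb E[h_\mu h_\nu]=\frac{\eta^2}{Nm}\Gamma_{\mu\nu}$, where $\Gamma_{\mu\nu}=\tau(Y_\mu Y_\nu^{-1})Y_\mu^{-1}Y_\nu$. The claim and the first bound in (10) yield, whenever $|b_\nu|\le1$,
$$\Big\|\sum_\nu b_\nu\Gamma_{\mu\nu}-b_\mu I\Big\|_2\le\sigma=o(1). \tag{11}$$
Summing over $\mu$ bounds $\mathbb EQ$.

A quadratic form $\sum_{k,l}\xi_k\xi_lQ_{kl}$ in independent standard real Gaussians has variance at most $2\sum_{k,l}\|Q_{kl}\|_2^2$. Expanding $H$ in such Gaussians gives
$$\|Q-\mathbb EQ\|_2^2\le2\Big(\frac{\eta^2}{Nm}\Big)^2\sum_{\mu',\nu}\tau\Big[\Big(\sum_\mu c_{\mu\nu}\Gamma_{\mu'\mu}\Big)\Big(\sum_{\nu'}\bar c_{\mu'\nu'}\Gamma_{\nu\nu'}\Big)\Big].$$
By (11), each summand has modulus at most $(|c_{\mu'\nu}|+\sigma)^2$. The lemma follows. $\square$

*Proof of Theorem 6.* We first approximate $G$ by a function of finitely many linear sums, using the sewing argument of rough path theory [13]. Put
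$$A_J=\sum_{\mu\in J}h_\mu,\qquad B_J=-\frac12\sum_{\substack{\mu,\nu\in J\\ \mu>\nu}}[h_\mu,h_\nu],\qquad \Xi_J=e^{iA_J+B_J},\qquad \lambda=\eta|J|^{1/2}.$$
The matrix $\Xi_J$ is unitary. For large $N$, Lemma 2 gives $\|A_J\|_4\le C\lambda$ and $\|B_J\|_2\le C\lambda^2$, with $C$ independent of $m$. Duhamel's formula, Taylor's formula for $e^{iA_J}$, and Hölder's inequality then give
$$\|\Xi_J-I-iA_J\|_2\le C\lambda^2,\qquad \big\|\Xi_J-I-iA_J-B_J+\tfrac12A_J^2\big\|_1\le C\lambda^3.$$

If $J$ consists of $J'$ followed by $J''$, then $B_J=B_{J'}+B_{J''}-\frac12[A_{J''},A_{J'}]$. The expansions of $\Xi_J$ and $\Xi_{J''}\Xi_{J'}$ thus agree through second order, and their difference has $1$-norm at most $C\lambda^3$. Bisect repeatedly down to single pulses. Each part has at most $2/3$ of the size of its parent, so the errors sum geometrically:
$$\Big\|\prod_{\mu\in J}e^{ih_\mu}-\Xi_J\Big\|_1\le C\eta^3|J|^{3/2}. \tag{12}$$
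In particular, with $A=\sum_\mu h_\mu$,
$$\|G-I-iA\|_1\le C\eta^2. \tag{13}$$

Divide the pulses into $n$ coarse intervals, and each coarse interval into $n$ fine intervals, of nearly equal size and consisting of whole periods. Define
$$\hat G=\prod_{J\text{ coarse}}\exp\Big(i\sum_{J'\subset J}A_{J'}-\frac12\sum_{J''>J'}[A_{J''},A_{J'}]\Big), \tag{14}$$
where $J',J''$ range over fine intervals in $J$. The exponent differs from that of $\Xi_J$ by $\sum_{J'}B_{J'}$. By Lemma 2 this has $2$-norm at most $C|J|(n^{-1/2}+\sigma)$. Together with (12), we obtain
$$\|G-\hat G\|_1\le Cn^{-1/2}+o(1). \tag{15}$$

We next construct the blocks. For a large integer $k$, take $m=k^2$ and apply Theorem 5 with $\ell=k^3$. In each good run, discard the last $m$ windows and cut the remaining indices $j$ into consecutive groups of $k$. For each group and each $l\in\mathbb Z/k\mathbb Z$, one block is spanned by
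$$\phi_a=k^{-1/2}\sum_{j\in\text{group}}e^{2\pi ijl/k}\psi_{aj},\qquad 1\le a\le r.$$
The blocks cover a fraction $1-1/k-o(1)$ of the space. Let $\mathcal P$ be the sum of the compressions to them.

Let $J$ be a fine interval or the interval of all pulses. Put $f(y)=\int e^{2\pi iuy}du$, where the integral is over the corresponding range of $u=t/N$, of length $|J|$. Theorem 5 gives
$$M_sM^t\psi_{aj}=e^{2\pi it(e_a-rj)/N}\psi_{a,j+s}+o(1).$$
Consequently, up to an error $o(1)$ in mean square,
$$\langle\psi_{aj},A_J\psi_{bj'}\rangle=\frac\eta{\sqrt m}\,f\big(e_b-e_a+r(j-j')\big)\sum_{s<m}\langle\psi_{a,j+s},H\psi_{b,j'+s}\rangle.$$

Insert this into $\langle\phi_a,A_J\phi_b\rangle$ and collect the terms with $j-j'=d$. At most $m+k$ entries of $H$ occur, each at most $k-|d|$ times, and at least $m-k$ occur exactly that often. The resulting Gaussian has variance
$$\eta^2\big(1+O(1/k)\big)\sum_{|d|<k}\Big(1-\frac{|d|}k\Big)^2|f(e_b-e_a+rd)|^2.$$
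Since $|J|\le1/r$, Parseval's identity shows that this tends to $\eta^2|J|/r$ as $k\to\infty$. The convergence is uniform because $|e_b-e_a|\le r$ and $|f(y)|\le1/|y|$. Different unordered pairs $\{a,b\}$ use independent entries of $H$. Thus, as $N\to\infty$ and then $k\to\infty$, each block of $A_J$ approaches in mean square a GUE matrix with entry variance $\eta^2|J|/r$.

It follows that $\|\mathcal PA_J\|_2^2\to\eta^2|J|$. Lemma 2 gives the same limit for $\|A_J\|_2^2$. Since $\mathcal P$ is an orthogonal projection,
$$\|A_J-\mathcal PA_J\|_2\to0. \tag{16}$$

Define $\tilde G$ by replacing each $A_{J'}$ in (14) with $\mathcal PA_{J'}$. For fixed $n$, Eq. (16), Hölder's inequality and Duhamel's formula give $\|\hat G-\tilde G\|_1\to0$. Commutators are traceless, so the determinant of $\tilde G$ on a block is $\exp(i\operatorname{tr}_{\rm block}A)$. This is inverted when $H$ changes sign.

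Finally, $X\phi_a=e^{2\pi ie_a}\phi_a+o(1)$. Let $\tilde X$ act as $\operatorname{diag}(e^{2\pi ie_a})$ on each block and as the identity elsewhere. Its block determinants are $\zeta+o(1)$. Choosing $n$, then $k$, then $N$ large proves parts 1 and 2. Part 3 follows from (13), (15), (16) and the Gaussian limit for $A$, for which $|J|\to1/(2r)$. $\square$

## Near-quadratic depth

Theorem 4 makes most blocks nearly scalar. The determinant identities of Theorem 6 then allow us to make those scalars agree.

*Proof of Theorem 2.* Choose $r\ge2$ with $2/r\le\gamma$. Let $H_1,H_2$ be independent GUE matrices. Our five letters are the raw circuits
$$X,\quad XG(H_1),\quad XG(H_2),\quad XG(-H_1),\quad XG(-H_2), \tag{17}$$
each of depth $NT$.

Two independent $r\times r$ GUE matrices with entry variance $1/(2r^2)$ are almost surely irreducible. Choose a compact set $\mathcal C_0$ of irreducible pairs that has probability at least $1-\varepsilon$. Irreducibility is an open condition, so there is $\rho>0$ such that every pair of complex matrices within distance $\rho$ of $\mathcal C_0$ is irreducible. Put $\eta=\min(1,\rho\varepsilon)$. Let $\mathcal C$ be the set of $(g_0,\dots,g_4)\in\mathrm U(r)^5$ for which
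$$\Big(\frac{g_0^{-1}g_1-I}{i\eta},\ \frac{g_0^{-1}g_2-I}{i\eta}\Big)$$
is at distance at most $\rho$ from $\mathcal C_0$. This is a compact set of irreducible tuples. Theorem 4 gives a random word $w$ of length at most some $\ell_0=\ell_0(r,\varepsilon)$. Now apply Theorem 6 with $\delta=\min(\eta^2,\varepsilon/\ell_0)$. None of these choices depends on $N$ or $U$.

Let $\bar w$ be obtained from $w$ by reversing the signs of $H_1,H_2$ in every letter. The circuit is
$$V=(w\bar w)^r,$$
evaluated on (17). Its depth is at most $2r\ell_0NT\le4r\ell_0N^{2+\gamma}$.

Fix $U\in\Omega_N$, with $N$ large. Replace the letters by their approximations from Theorem 6, and restrict them to a uniformly random block. By Theorem 6(3) and Markov's inequality, the resulting tuple $g$ lies in $\mathcal C$ with probability at least $1-C\varepsilon$. The law of $(H_1,H_2)$ is invariant under sign reversal. Hence, with probability at least $1-C\varepsilon$, both $w(g)$ and $\bar w(g)$ are within $\varepsilon$ of scalar unitaries.

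On this event, $(w\bar w)(g)^r$ is within $4r\varepsilon$ of $\det\big((w\bar w)(g)\big)I$. Each sign occurs equally often in $w\bar w$, so Theorem 6(2) gives
$$\det\big((w\bar w)(g)\big)=(\det\tilde X)^{2|w|}=\zeta^{2|w|}+O(\varepsilon).$$
The phase $\zeta^{2|w|}$ is the same for every block. The complement of the blocks contributes at most $2\delta$ to the $1$-norm, and restoring the true letters costs at most $4r\ell_0\delta$. Therefore
$$\mathbb E_{w,H_1,H_2}\ \tau\big|V(U)-\zeta(U)^{2|w|}I\big|\le C\varepsilon\qquad(U\in\Omega_N).$$
This implies $\mathbb E|\tau(V(U))|^2\ge1-2C\varepsilon$ on $\Omega_N$. Since $\Omega_N$ has measure $1-o(1)$, some fixed choice of $w,H_1,H_2$ has return fidelity at least $1-3C\varepsilon$ for each large $N$. Rescaling $\varepsilon$ proves the bound for these $N$.

For the finitely many remaining dimensions, apply Theorem 4 with $r=N$ to the tuples consisting of $U$ and the fixed clock and shift matrices. Enlarging $C(\varepsilon,\gamma)$ completes the proof. $\square$

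Thus the surjectivity obstruction of [1] forces every raw circuit to fail on some inputs, but at any fixed average error it does not raise the query exponent of inversion. The constant $C(\varepsilon,\gamma)$ comes from compactness and is not explicit, so the theorem does not improve the high-precision bounds of [5, 6] in fixed dimension. We leave open whether $O(N^2)$ queries suffice, and whether the same exponent can be reached by a single circuit that is accurate in operator norm on most inputs.

## References

[1] M. Yaghubi Rad and V. Dunjko, "Algebraic and topological limits of unitary-input data re-uploading."

[2] Y.-A. Chen, Y. Mo, Y. Liu, L. Zhang, and X. Wang, "Quantum algorithm for reversing unknown unitary evolutions," arXiv:2403.04704 (2024).

[3] D. Grinko, S. Akibue, M. Studziński, S. Yoshida, M. Murao, and M. Ozols, "Optimal sequential unitary inversion," arXiv:2612.49065.

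[4] K. Chen, N. Yu, and Z. Zhang, "Approximation does not help in quantum unitary time-reversal," arXiv:2507.05736 (2025).

[5] I. S. B. Sardharwalla, T. S. Cubitt, A. W. Harrow, and N. Linden, "Universal refocusing of systematic quantum noise," arXiv:1602.07963 (2016).

[6] "The power of forward-only access to unknown quantum dynamics," arXiv:2612.33389 (2026).

[7] A. Tanaka and M. Miyamoto, "Quasienergy anholonomy and its application to adiabatic quantum state manipulation," *Physical Review Letters* **98**, 160407 (2007).

[8] A. Bouland and T. Giurgica-Tiron, "Efficient universal quantum compilation: an inverse-free Solovay–Kitaev algorithm," arXiv:2112.02040 (2021).

[9] V. P. Potapov, "The multiplicative structure of J-contractive matrix functions," *American Mathematical Society Translations (2)* **15**, 131–243 (1960).

[10] K. Życzkowski and H.-J. Sommers, "Truncations of random unitary matrices," *Journal of Physics A* **33**, 2045–2057 (2000).

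[11] J. B. Hough, M. Krishnapur, Y. Peres, and B. Virág, "Determinantal processes and independence," *Probability Surveys* **3**, 206–229 (2006).

[12] H. L. Montgomery and R. C. Vaughan, "The large sieve," *Mathematika* **20**, 119–134 (1973).

[13] D. Feyel, A. de La Pradelle, and G. Mokobodzki, "A non-commutative sewing lemma," *Electronic Communications in Probability* **13**, 24–34 (2008).
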